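# Global Dynamics Assignment for Fully Actuated Systems with at Least Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which flows a fully actuated mechanical system can reproduce under smooth static feedback, up to a change of state coordinates. Let the configuration manifold $Q$ be closed, connected, and of dimension at least three. Consider a complete vector field on $\mathsf TQ$ that is dissipative at large velocities and has finitely many equilibria. We prove that an orientation-preserving diffeomorphism conjugates it to a closed loop if and only if the corresponding linear problem is solvable at each equilibrium. The linear condition is explicit and holds whenever the eigenvalues are simple. The conjugacy is global, smooth, and preserves time. On $\mathsf{SO}(3)$, any finitely many periodic orbits of the flow can also be made to trace prescribed disjoint embedded attitude paths in their homotopy classes. A relative version leaves a tubular path-following controller unchanged near its path.

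## I. Introduction

Geometric controllers are often designed by finding coordinates in which the closed loop takes a desired form. For path following on $\mathsf{SO}(3)$, Akhtar [1] uses tubular coordinates to prescribe the accelerations along and across a closed attitude path. That construction is confined to a tube, and its target dynamics are already of second order. It leaves open what the closed loop can do on the rest of the state space, and how much the geometry of the path restricts the answer.

Both questions belong to the problem of dynamics assignment. Feedback acts on only half of the state equations, since $\dot q=v$ cannot be changed. For linear systems, Rosenbrock's theorem [2] describes the similarity classes that can nevertheless be reached. Nonlinear results typically assign part of the dynamics, as in immersion and invariance [3] and partial eigenvalue assignment [4].

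The closest result is due to Kvalheim [5], building on Koditschek [6]. It realizes any flow on a closed $n$-manifold $Q$ on an attracting $n$-dimensional invariant submanifold of $\mathsf TQ$. Here we prescribe the whole $2n$-dimensional flow. The question of which tangent bundle structures make a given vector field second order is studied in [7]. The criteria of [8], [9] apply once candidate vertical directions are supplied, whereas our task is to construct those directions globally. Tao [10] embeds many flows in potential wells, with the dimension allowed to increase. In our setting it is fixed.

We obtain the following results.

1. For closed connected $Q$ with $n\ge3$, the only obstruction to assigning a complete dissipative flow with finitely many equilibria lies in its linearizations (Theorem 7). It consists of Rosenbrock's condition and, in one exceptional case, a sign (Proposition 1).
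2. For such flows on $\mathsf{TSO}(3)$, when the obstruction vanishes, homotopy alone determines which embedded attitude paths a given periodic orbit can trace (Theorem 9).
3. A relative form of the result, for targets that are second order at large velocities, preserves the controller of [1] near the lifted path (Theorem 6 and Corollary 8).

The proof borrows rapid oscillation along reweighted loops from Gromov's convex integration [11], [12]. The standard theory does not give the global injectivity needed for a change of coordinates, so we oscillate through loops of diffeomorphisms. Our general position argument is inspired by the use of shadows in engulfing [13].

## II. Geometric Preliminaries and Dynamics

All objects are smooth. Let $Q$ be a closed connected Riemannian manifold of dimension $n\ge3$, with projection $\pi:\mathsf TQ\to Q$. The natural coordinates $(q_1,\dots,q_n,v_1,\dots,v_n)$ orient $\mathsf TQ$. We write $Zh$ for the derivative of a map $h$ along a vector field $Z$.

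For a vector field $Z$ on $\mathsf TQ$, put
$$
f:=Zq,\qquad r:=f-v .
$$
We call $r$ the *residual*. The field is *second order* where $r=0$, a condition independent of the chart. It is *dissipative* if $Z\|v\|^2<0$ outside a compact set.

The closed loops of a fully actuated mechanical system under smooth static feedback are exactly the second-order fields. For example, in the rigid-body equations
$$
\dot R=R[\Omega]_\times,\qquad J\dot\Omega+\Omega\times J\Omega=\tau, \tag{1}
$$
the torque can make $\dot\Omega$ any function of $(R,\Omega)$.

To *conjugate* $Z$ by a diffeomorphism $\Psi$ is to replace it by $\Psi_*Z$. If $\Psi=(h,w)$ in a chart, the new residual at $\Psi(x)$ is $(Zh-w)(x)$.

We use transversality, isotopy extension, and the uniqueness of collars and discs as in [14]. We also use the following fact. A local diffeomorphism of a connected noncompact manifold that agrees with a diffeomorphism outside a compact set is a diffeomorphism, since it is a proper covering with one sheet.

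**Informal Problem Statement:** Given a flow on $\mathsf TQ$, chosen without regard to mechanics, find a feedback whose closed loop is that flow in other coordinates.

## III. Equilibria and the Linear Obstruction

If $\Psi_*Z$ is second order, then $\Psi=(h,Zh)$. At an equilibrium with linearization $A$, the derivative of $\Psi$ therefore has block rows $H$ and $HA$, where $H=dh$.

**Definition 1 (Assignable equilibrium).** An equilibrium with linearization $A$ in natural coordinates is *assignable* if
$$
D_A(H):=\det\begin{bmatrix}H\\ HA\end{bmatrix}>0
$$
for some $H\in\mathbb R^{n\times2n}$.

Equivalently, a similarity of positive determinant takes $A$ to a closed-loop matrix of $\ddot q=u$. Orientation-preserving conjugacies preserve this property.

**Proposition 1 (Linear assignability).** *The polynomial $D_A$ is nonzero if and only if every complex eigenvalue of $A$ has geometric multiplicity at most $n$. If it is nonzero, it takes both signs unless $(A-aI)^2=-b^2I$ for some $a,b\in\mathbb R$, in which case it does not change sign. In particular, an equilibrium with simple eigenvalues is assignable.*

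*Proof.* The double integrator has controllability indices $(2,\dots,2)$. By Rosenbrock's theorem [2], $A$ is similar to one of its closed-loop matrices exactly when it has at most $n$ nonconstant invariant factors, with degrees $d_1\ge\dots\ge d_n\ge0$ satisfying $d_1+\dots+d_j\ge2j$. These inequalities are automatic because the degrees sum to $2n$. The number of nonconstant invariant factors is the largest geometric multiplicity, which proves the first claim.

Assume $D_A\not\equiv0$. Subtracting $aI$ from $A$ does not change $D_A$. If $A^2=-b^2I$, then $A$ is similar to $\left[\begin{smallmatrix}0&I\\-b^2I&0\end{smallmatrix}\right]$. In that basis, with $H=[H_1\ H_2]$, the determinant is $|\det(H_1+ibH_2)|^2$. Thus $D_A$ does not change sign.

Conversely, suppose it does not change sign. Take $H$ with $D_A(H)\ne0$ and rows $\eta_i$, and let $W_i$ be the span of $\eta_j,\eta_jA$ for $j\ne i$. As a function of the $i$th row $\eta$, $D_A$ is a nonzero multiple of $\det(\overline\eta,\overline{\eta A})$, computed in the plane $\mathbb R^{2n}/W_i$.

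If $\eta\in W_i$ and $\eta A\notin W_i$, this function is affine and nonconstant on some line parallel to $\eta$, so it changes sign. Hence every $W_i$ is invariant, and so is $\bigcap_{i\ne1}W_i=\operatorname{span}(\eta_1,\eta_1A)$. The vectors $\eta,\eta A,\eta A^2$ are then dependent for an open set of $\eta$, and thus for all $\eta$. The minimal polynomial of $A$ is therefore quadratic.

If it had distinct real roots, both eigenspaces would have dimension $n$. In an eigenbasis, $D_A$ would be a nonzero multiple of $\det H_1\det H_2$, which changes sign. ∎

*Remark 1.* The exceptional case consists of $n$ identical oscillators that are not overdamped. Such an equilibrium has a handedness. A field with two of them of opposite handedness is locally conjugate to a closed loop near each, but is not globally conjugate to one.

### A. Problem Statement

**Problem 1 (Global dynamics assignment).** Given $Z$ on $\mathsf TQ$, find a diffeomorphism $\Psi$ of $\mathsf TQ$ such that

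- **P1.1** $\Psi_*Z$ is second order;
- **P1.2** $\pi\circ\Psi$ is uniformly close to $\pi$ on a prescribed compact set;
- **P1.3** $\Psi$ is the identity near a prescribed lifted path, near which $Z$ is already second order.

## IV. Corrugation in Flow Boxes

We first remove the residual on a small set. The new residual must be a scalar multiple of the old one, and the velocity must barely change wherever some residual remains. These two properties will allow iteration.

Let $O\subset\mathbb R^n$ be an open ball and let $E=O\times\mathbb R^n$ have coordinates $(q,y)$. Let $Z$ be a vector field on $E$, and let $\phi$ be a function of $y$ alone, defined on an open set $W\subset\mathbb R^n$. A *flow box for $\phi$* is an open set $\mathcal B\subset O\times W$ with a product decomposition $(z,t)\in D\times(-c,c)$ in which $t=\phi$ and $Z$ is a positive multiple of $\partial_t$.

**Lemma 2 (Corrugation).** *Let $(q,w)$ be a diffeomorphism of $E$, and put $f=Zq$ and $r=f-w$. Let $\xi_0,\dots,\xi_n$ be vector fields compactly supported in a flow box $\mathcal B$, with $\xi_kq=0$, $\xi_k\phi=0$, and flows $\Phi^k_s$. Suppose that on a compact set $B\subset\mathcal B$,*
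$$
f(x)\in\operatorname{int}\operatorname{conv}\{w(\Phi^0_1x),\dots,w(\Phi^n_1x)\}. \tag{2}
$$
*For every $\varepsilon>0$ there are maps $h,w',\mu$, equal to $q,w,1$ outside a compact subset of $\mathcal B$, such that*

*(a) $(h,y)$ and $(h,w')$ are diffeomorphisms of $E$;*

*(b) $Zh-w'=\mu r$, with $0\le\mu\le1$ and $\mu=0$ on $B$;*

*(c) $|h-q|<\varepsilon$ everywhere, and $|w'-w|<\varepsilon$ on $\operatorname{supp}\mu$;*

*(d) each $w'(x)$ is within $\varepsilon$ of $w(\Phi^k_sx)$ for some $k$ and some $s\in[0,1]$.*

*Proof.* **Step 1: a loop with the correct mean.** Choose disjoint open arcs $I_*,I_0,\dots,I_n$ in $\mathbb R/\mathbb Z$. Choose a smooth loop $g_\theta$ of diffeomorphisms, each of the form $\Phi^k_s$ with $s\in[0,1]$, equal to the identity on $I_*$ and to $\Phi^k_1$ on $I_k$. Let $\rho_*,\rho_k$ be probability densities supported in these arcs. Let $\omega:\mathbb R/\mathbb Z\to[0,1]$ be supported in $I_*$ and equal to $1$ on $\operatorname{supp}\rho_*$.

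Take cutoffs $\chi_0,\dots,\chi_3\in C_c^\infty(\mathcal B,[0,1])$, each equal to $1$ near the support of its predecessor. Require that $\chi_0=1$ near $B$, that (2) hold on $\operatorname{supp}\chi_1$, and that $\chi_2=1$ near every $\operatorname{supp}\xi_k$. With $\lambda_k(x)$ the barycentric coordinates of $f(x)$ in (2), set
$$
m(x,\theta)=(1-\chi_0)\big(1-\chi_2+\chi_2\,\omega(\theta)\big),
$$
$$
\hat\rho=(1-\chi_1)\rho_*+\chi_1\sum_k\lambda_k\rho_k,\qquad
\rho^\eta=1+(1-\eta)\chi_3(\hat\rho-1).
$$
For $0\le\eta<1$, each $\rho^\eta(x,\cdot)$ is a probability density bounded below by $\eta$. We have
$$
m(x,\theta)\ne0\ \Longrightarrow\ g_\theta x=x, \tag{3}
$$
$$
\int_0^1\big[w(g_\theta x)+m(x,\theta)r(x)\big]\rho^0(x,\theta)\,d\theta=f(x). \tag{4}
$$
To check (4), note that the bracket equals $f$ off $\operatorname{supp}\chi_2$. On that support $\rho^0=\hat\rho$, whose two terms contribute $(1-\chi_1)f$ and $\chi_1f$.

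**Step 2: an oscillating diffeomorphism.** Fix $\eta>0$ and define $\Theta(x,s)$ by
$$
\int_0^{\Theta(x,s)}\rho^\eta(x,\theta)\,d\theta=s .
$$
Then $\partial_s\Theta>0$. The function $\Theta-s$ is $1$-periodic in $s$ and vanishes off $\operatorname{supp}\chi_3$.

Since $\phi$ depends only on $y$ and $d\phi\ne0$ on $\mathcal B$, there is a field $\zeta$, compactly supported in $\mathcal B$, with $\zeta q=0$ and with $\zeta\phi=1$ near $\operatorname{supp}\chi_3$. Put $\theta_N(x)=\Theta(x,N\phi(x))$. Let $\alpha_N$ move $x$ along $\zeta$ for the time
$$
\ell_N(x)=\theta_N(x)/N-\phi(x)=O(1/N).
$$
Its Jacobian is a positive multiple of $1+\zeta\ell_N=\partial_s\Theta+O(1/N)$. For large $N$, it is therefore a diffeomorphism preserving $q$, and $N\phi\circ\alpha_N=\theta_N$.

The map $\beta_N(x)=g_{N\phi(x)}x$ is also a diffeomorphism preserving $q$, because every $g_\theta$ preserves $q$ and $\phi$. Both maps extend by the identity outside $\mathcal B$. Define
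$$
w_N(x)=w(\beta_N\alpha_Nx)=w(g_{\theta_N(x)}\alpha_Nx),\qquad
\mu_N(x)=m(x,\theta_N(x)), \tag{5}
$$
with $w_N=w$ and $\mu_N=1$ outside $\mathcal B$. Then $(q,w_N)$ is a diffeomorphism of $E$.

**Step 3: transport of the configuration.** For $x=(q,y)$ and small $a\in\mathbb R^n$, write $x+a=(q+a,y)$. All the supports above lie in a compact set $D_0\times[t_0,t_1]\subset\mathcal B$. Fix $t_1<t_2<t_3<c$. For $t\le t_3$, solve
$$
Za=w_N(x+a)+\mu_N(x+a)\,r(x)-f(x),\qquad a=0\ \text{ for }t\le t_0. \tag{6}
$$
The solution vanishes for $z\notin D_0$.

Because $\phi(x+a)=\phi(x)=t$, this equation has the form $\partial_ta=\mathcal F(x,a,Nt,1/N)$, where $\mathcal F$ is smooth and is $1$-periodic in its third argument. The mean of $\mathcal F(x,a,\cdot,0)$ is
$$
\bar{\mathcal F}(x,a)=\frac{\int_0^1\big[w(g_\theta(x+a))+m(x+a,\theta)r(x)\big]\rho^\eta(x+a,\theta)\,d\theta-f(x)}{Z\phi(x)} .
$$
This expression is affine in $\eta$, and by (4) it vanishes at $\eta=0$, $a=0$. As $\eta\to0$, the solution of the averaged equation therefore tends to zero with all derivatives.

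For fixed $\eta$, the usual averaging substitution [15]
$$
a=a'+\frac1N\int_0^{Nt}\big(\mathcal F(x,a',s,0)-\bar{\mathcal F}(x,a')\big)\,ds
$$
turns (6) into the averaged equation plus a term that is $O(1/N)$ with all its $(z,a')$-derivatives. Choose first $\eta$ small and then $N$ large. By Gronwall's inequality, $a$ exists up to $t_3$, and $a$ and its $z$-derivatives of order at most two are as small as we wish.

For $t>t_1$, equation (6) reads $Za=w(x+a)-w(x)$, which involves neither $\eta$ nor $N$. In that region $a$ is thus $C^2$-small in all variables.

**Step 4: the new coordinates.** Fix a cutoff $\kappa(t)$ equal to $1$ for $t\le t_2$ and to $0$ near and beyond $t_3$. Put
$$
h=q+\kappa a,\qquad \mu=\mu_N\circ(h,y),\qquad w'=Zh-\mu r .
$$
The fields $\partial/\partial q_i$ annihilate $t$, so $\partial_q(h-q)$ involves only $z$-derivatives of $a$ and is small. Hence $(h,y)$ is a diffeomorphism.

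Outside $D_0\times[t_2,t_3]$, equation (6) gives $(h,w')=(q,w_N)\circ(h,y)$. Near that compact set, $(h,w')$ is $C^1$-close to $(q,w)$. Thus $(h,w')$ is a local diffeomorphism everywhere, and (a) follows.

Since $\chi_0=1$ near $B$ and $a$ is small, (b) holds. Finally, put $x'=(h,y)(x)$ and $\theta=\theta_N(x')$. By (5), $w'(x)$ is close to $w(g_\theta x')$, and $x'$ is close to $x$. The loop $g_\theta$ does not depend on $\eta$ or $N$, so uniform continuity gives (d). Together with (3), it also gives (c). ∎

We now fix the setting in which the lemma will be iterated.

**Standing assumptions.** Let $\mathcal C\subset Q$ be a finite disjoint union of points and embedded circles, and let $F\subset\mathsf T\mathcal C$ be closed. The field $Z$ is dissipative, all its equilibria lie in $F$, and it is second order near $F$ and outside a compact set.

Work over a coordinate ball $O$ whose closure lies in a chart, with $\mathcal C\cap O$ contained in the axis $\mathbb R e_1$. Points of $F$ in $E=O\times\mathbb R^n$ then satisfy $q,v\in\mathbb Re_1$. Let $G(q)$ be the positive square root of the metric matrix.

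**Definition 2 (Labels).** A *label* is a map $y:E\to\mathbb R^n$ such that $(q,y)$ is a diffeomorphism of $E$ and $y=G(q)v-\Lambda q$ outside a compact set, for some $\Lambda\ge0$. Its *stationary set* is $\Sigma=\{Zy=0\}$. The label is *nonseparating* over $P\subset O$ if, in each fiber over $P$, every component of the complement of $\Sigma\cup F$ is unbounded.

The velocity is bounded on $\Sigma$, because for large $v$,
$$
(Gv)\cdot Zy=\tfrac12Z\|v\|^2-\Lambda\,(Gv)\cdot v<0 .
$$

**Proposition 3 (Removal of the residual).** *Let $y$ be nonseparating over $P$, and let $B\subset(P\times\mathbb R^n)\setminus(\Sigma\cup F)$ be compact. For every $\varepsilon>0$ there are $h,w,\mu$, equal to $q,v,1$ outside a compact subset of $E\setminus F$, such that $(h,w)$ is a diffeomorphism of $E$ and*
$$
Zh-w=\mu r,\qquad 0\le\mu\le1,\qquad \mu|_B=0 .
$$
*Moreover, $|h-q|<\varepsilon$ everywhere and $|w-v|<\varepsilon$ on $\operatorname{supp}\mu$.*

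*Proof.* **Step 1: distant targets.** Use the coordinates $(q,y)$. Fix a ball in $y$-space that contains $y(\Sigma\cup B)$ in its interior and outside which $y=Gv-\Lambda q$. Let $\nu_0,\dots,\nu_n$ span a simplex with $0$ in its interior, and let $T_k$ be the closed unit ball centered at $L\nu_k$.

For large $L$, these balls are disjoint from each other and from the fixed ball. On $\{y\in T_k\}$ we have $|v-LG(q)^{-1}\nu_k|\le C$, with $C$ independent of $L$. Fix $L$ so large that the following also holds for all $q\in O$: any points chosen within $C+1$ of the respective points $LG(q)^{-1}\nu_k$ span a simplex whose interior contains the closed ball about $0$ of radius $1+\max_B(|v|+|r|)$.

**Step 2: a flow box through each point.** Fix $(q_*,y_*)\in B$, and let $u$ be the vector field $Zy(q_*,\cdot)$ on the fiber. By nonseparation, $y_*$ can be joined to the boundary of the fixed ball without meeting $\Sigma\cup F$. Outside that ball, the only obstacles are the $T_l$ and a subset of a line.

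Hence there are arcs $c_k$ from $y_*$ into $\operatorname{int}T_k$ that avoid $\Sigma\cup F$ and the other balls, and cross $\partial T_k$ once, transversally. Let them begin with distinct straight segments in a hyperplane transverse to $u(y_*)$. Since $n\ge3$, general position makes them embedded, disjoint except at $y_*$, and nowhere tangent to $u$. For the last property, tangency imposes $n-1\ge2$ conditions on one parameter.

Near each point of their union there is a function that vanishes on the union and has positive derivative along $u$. A partition of unity yields one function $\phi$ with both properties along all the arcs. Choose neighborhoods $W$ of the arcs and $U$ of $q_*$ such that $U\times W$ misses $F$ and $Z\phi>0$ on it.

Extend $\dot c_k$ to a section of $\ker d\phi$ and cut it off in a thin neighborhood of $c_k$. This gives a field $\xi_k$, compactly supported in $W$, whose time-one flow takes $y_*$ into $\operatorname{int}T_k$. Every $T_l$ is forward invariant under $\xi_k$, since the field points inward on $\partial T_k$ wherever it is nonzero and vanishes near the other balls.

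Choose a compact neighborhood $U'\subset U$ of $q_*$. Let $D$ be a relatively compact open part of the hypersurface $\{\phi=0\}\subset U\times W$ that contains its intersection with $U'\times\bigcup_k\operatorname{supp}\xi_k$. Flowing $D$ by $Z/Z\phi$ for a short time in both directions gives a flow box.

Multiply the $\xi_k$ by a narrow nonnegative cutoff in $(q,\phi)$, equal to $1$ near $(q_*,0)$. Their supports now lie in the box. Their time-one flows take a compact neighborhood of $(q_*,y_*)$ into $\{y\in\operatorname{int}T_k\}$.

**Step 3: iteration.** Cover $B$ by finitely many such neighborhoods $B_1,\dots,B_M$. Suppose $(h,y)$ is another coordinate system with $h$ uniformly close to $q$. The boxes remain flow boxes, since $Z$ and $\phi$ are unchanged. Define the $\xi_k$ by the same formulas in the coordinates $(h,y)$. Their supports still lie in the boxes, and their flows retain the properties above.

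Start from $(h_0,w_0,\mu_0)=(q,v,1)$. At step $j$, apply Lemma 2 in the coordinates $(h_{j-1},y)$ to $w_{j-1}$ and the compact set $B\cap B_j\cap\operatorname{supp}\mu_{j-1}$. Let $\mu_j$ be $\mu_{j-1}$ times the resulting multiplier, so that $Zh_j-w_j=\mu_jr$.

With small enough tolerances, $h_j$ stays as close to $q$ as required, and
$$
|w_j-v|<\min(\varepsilon,1)\ \text{ on }\operatorname{supp}\mu_j, \tag{7}
$$
$$
|w_j-LG(h_j)^{-1}\nu_k|\le C+j/M\ \text{ on }\{y\in T_k\}. \tag{8}
$$
Here (7) follows from Lemma 2(c). Estimate (8) follows from Lemma 2(d), because the flows preserve $h_{j-1}$ and map $\{y\in T_k\}$ into itself.

By (7), $|Zh_j|\le1+|v|+|r|$ on $\operatorname{supp}\mu_j$. Together with (8) and the choice of $L$, this verifies (2) for the next step. The triple $(h_M,w_M,\mu_M)$ has the stated properties. ∎

## V. General Position and Velocity Alignment

Proposition 3 cannot act on the stationary set. A second label will handle that set, provided $Zh$ does not vanish where residual remains. To ensure this, we move the velocity at each nonequilibrium point of $\Sigma$ into an open half-space containing $f$.

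Fix a compact $P\subset O$. For a label $y$, write
$$
\Sigma_P=\Sigma\cap(P\times\mathbb R^n),\qquad \Sigma^*=\Sigma_P\cap\{Z\ne0\}.
$$
Then $\Sigma_P$ is compact, and $f\ne0$ on $\Sigma^*$.

Let $p:E\to\mathbb R^n$ be nonzero on $\Sigma^*$, and let $k(x)$ be the first index with $p_k(x)\ne0$. A point $x\in\Sigma^*$ is *shadowed* by another point $x'\in\Sigma^*$ in its fiber if $v_j(x')=v_j(x)$ for all $j>k(x)$.

**Lemma 4 (Generic labels).** *After an arbitrarily $C^1$-small, compactly supported change of a label, there is a map $p$ such that*

*(a) $p\cdot f>0$ on $\Sigma^*$;*

*(b) each fiber contains at most two shadowed points, and the values of $p$ at them are linearly independent;*

*(c) if $x\in\Sigma^*$ lies over $\mathbb Re_1$, then $x$ is not shadowed and $v_j(x)\ne0$ for some $j>k(x)$;*

*(d) the label is nonseparating over $P$.*

*Proof.* Replace $y$ by $y+\chi Y_1$ and put $p=f+|f|^2Y_2$. Here $\chi$ is a compactly supported cutoff equal to $1$ near $\Sigma_P$, and $Y_1,Y_2$ are vector polynomials in $(q,v)$ of degree at most seven with small coefficients. The new $\Sigma_P$ lies in the interior of $\{\chi=1\}$, and (a) holds.

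Such polynomials have arbitrary $1$-jets at any four distinct points. Hence, at $s\le4$ distinct points of that interior with $f\ne0$, the coefficients vary the values of $Zy$ and $p$ independently.

The $s$-tuples in a common fiber form a manifold of dimension $n+sn$, and membership in $\Sigma$ imposes $sn$ conditions. By parametric transversality, for almost all coefficients, no such tuple satisfies a further given system of $2n-2>n$ independent conditions on $q$ and its values of $v$ and $p$. We apply this to finitely many systems.

A shadowing of $x$ by $x'$ with index $k$ imposes the $n-1$ conditions
$$
p_j(x)=0\quad(j<k),\qquad v_j(x)=v_j(x')\quad(j>k).
$$
The count is the same with $0$ in place of $v_j(x')$. Lying over the axis imposes $n-1$ more conditions, which proves (c).

Two shadowings of distinct points impose independent conditions unless they involve the same unordered pair. Thus two shadowed points in a fiber can be shadowed only by each other, and there cannot be a third. Proportionality of their values of $p$ would add $n-1$ conditions to one shadowing. This proves (b).

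Finally, suppose the complement of $\Sigma\cup F$ in a fiber over $P$ has a bounded component. Every line through it parallel to $e_1$, other than $\mathbb Re_1$, meets $\Sigma^*$ twice. This gives infinitely many shadowed points, contrary to (b). ∎

**Lemma 5 (Velocity alignment).** *Let $y,p$ be as in Lemma 4, and suppose $r=0$ over a neighborhood of a closed set $P_0\subset Q$. There is a diffeomorphism $(q,w)$ of $E$, compactly supported away from $F\cup\pi^{-1}(P_0)$, such that $p\cdot w>0$ on $\Sigma^*$.*

*Proof.* Call $b:E\to\mathbb R^n$ *triangular* if each $b_k$ depends only on $q,v_{k+1},\dots,v_n$. In that case $(q,v+b)$ is a diffeomorphism, whatever the size of $b$.

Let $\mathcal T$ be the convex cone of triangular maps that satisfy $p\cdot b\ge0$ on $\Sigma_P$, and whose supports miss $F$ and lie over compact subsets of $O\setminus P_0$. We claim that for each $x\in\Sigma^*$ not over $P_0$, some $b\in\mathcal T$ has $p\cdot b>0$ at $x$.

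Suppose first that $x$ is not shadowed, and put $k=k(x)$. By Lemma 4(c), no point of $F$ has the same coordinates $(q,v_{k+1},\dots,v_n)$ as $x$. Since equilibria lie in $F$, the only point of $\Sigma_P$ with these coordinates is $x$. By compactness, $p_k$ has the sign of $p_k(x)$ at all points of $\Sigma_P$ where these coordinates are nearly the same. So we may take
$$
b_x=p_k(x)\,\chi(q,v_{k+1},\dots,v_n)\,e_k,
$$
with $\chi\ge0$ a narrow bump.

Suppose next that $x$ is shadowed. Its fiber is not over the axis, and so contains no equilibrium. By Lemma 4(b), some constant vector $c$ has $p\cdot c>0$ at all shadowed points of that fiber. The points of $\Sigma_P$ in the fiber with $p\cdot c\le0$ form a compact set of unshadowed points.

Adding to $c$ large multiples of finitely many $b_{x'}$ therefore gives a triangular map with $p\cdot b>0$ on $\Sigma_P$ in that fiber. The inequality persists in nearby fibers. Multiplication by a narrow bump in $q$ proves the claim.

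The set $\Sigma_P\cap\operatorname{supp}r$ is compact, lies in $\Sigma^*$, and misses $\pi^{-1}(P_0)$. Summing and scaling gives $b\in\mathcal T$ with $p\cdot(v+b)>0$ on it. On the rest of $\Sigma^*$ we have $v=f$, so the inequality holds there too.

To obtain compact support, consider the isotopy $(q,v+sb)$, $0\le s\le1$. Cut off its generating vertical field outside a compact neighborhood of the track of $\Sigma_P$, and take the time-one map. ∎

## VI. Global Dynamics Assignment

The preceding results combine into a relative theorem, from which the main result follows.

**Theorem 6 (Relative assignment).** *Let $Q$ be closed and connected, with $n\ge3$. Let $\mathcal C\subset Q$ be a finite disjoint union of points and embedded circles, and let $F\subset\mathsf T\mathcal C$ be closed. Suppose $Z$ is dissipative, has all its equilibria in $F$, and is second order near $F$ and outside a compact set.*

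*For every $\varepsilon>0$ there is a diffeomorphism $\Psi$, compactly supported in $\mathsf TQ\setminus F$, such that $\Psi_*Z$ is second order and $\operatorname{dist}(\pi\circ\Psi,\pi)<\varepsilon$.*

*Proof.* Cover $Q$ by finitely many compact sets, each inside a coordinate ball as in Section IV. Suppose $r=0$ over a neighborhood of the union $P_0$ of those already treated, and let $P_1\subset O$ be the next. Choose compact sets $P_2,P\subset O$ with $P_1\subset\operatorname{int}P_2$ and $P_2\subset\operatorname{int}P$.

We make three conjugations. Each is compactly supported in $E\setminus F$ and moves configurations arbitrarily little. Each preserves the standing assumptions and, for small tolerances, the vanishing of $r$ over a neighborhood of $P_0$.

*Alignment.* Apply Lemma 4 to the label $Gv$, and conjugate by the diffeomorphism of Lemma 5. The transported label is still nonseparating over $P$. Now $p\cdot v>0$ and $p\cdot f>0$ on $\Sigma^*$. Hence the distance $d(x)$ from $0$ to the segment $[v(x),f(x)]$ is positive there.

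*First removal.* The set $K=\operatorname{supp}r\cap(P\times\mathbb R^n)$ is compact and misses $F$. Choose $\delta>0$ with $d>\delta$ on $K\cap\Sigma$. Apply Proposition 3 to
$$
B=\{x\in K:d(x)\le\delta\},
$$
with a tolerance less than $\delta$ and so small that $h\in P_2$ implies $q\in\operatorname{int}P$.

At a point of $\operatorname{supp}(\mu r)$ with $h\in P_2$, we have $d\ge\delta$. At such a point, $Zh=w+\mu r$ differs by less than $\delta$ from $v+\mu r\in[v,f]$. Therefore $Zh\ne0$. After conjugating by $(h,w)$, we have $f\ne0$ on the compact set
$$
B'=\operatorname{supp}r\cap(P_2\times\mathbb R^n).
$$

*Second removal.* In the new coordinates take the label $y=Gv-\Lambda q$. For large $\Lambda$,
$$
Zy=Z(Gv)-\Lambda f\ne0\quad\text{on }B'.
$$
Lemma 4 makes this label nonseparating over $P_2$ while preserving the inequality. Apply Proposition 3 to $B'$ and conjugate once more. The residual now vanishes over a neighborhood of $P_0\cup P_1$, which completes the induction. ∎

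**Theorem 7 (Global assignment).** *Let $Q$ be closed and connected, with $n\ge3$. Let $Z$ be a complete dissipative vector field on $\mathsf TQ$ with finitely many equilibria. There is an orientation-preserving diffeomorphism $\Psi$ of $\mathsf TQ$ with $\Psi_*Z$ second order if and only if every equilibrium is assignable.*

*In that case, given a compact set $K$ and $\varepsilon>0$, one can require $\operatorname{dist}(\pi\circ\Psi,\pi)<\varepsilon$ on $K$.*

*Proof.* Necessity was shown at the start of Section III. For sufficiency, we normalize $Z$ at infinity and at its equilibria.

Choose $R_0$ such that $K$ and $\{Z\|v\|^2\ge0\}$ lie in $\{\|v\|<R_0-1\}$. Let $X$ be the complete second-order field defined by $\nabla_{\dot q}\dot q=-\dot q$. The backward flows of $Z$ and of $X$ each identify $\{\|v\|\ge R_0\}$ with $\{\|v\|=R_0\}\times[0,\infty)$.

Matching these identifications conjugates $Z$ to $X$ on that region and fixes its boundary. By uniqueness of collars, the conjugacy extends to a diffeomorphism that is the identity on $\{\|v\|\le R_0-1\}$. We may thus assume that $Z$ is second order outside a compact set.

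A small isotopy gives the equilibria distinct base points. A compactly supported fiberwise isotopy then moves them to the zero section. At an equilibrium $x_0=(q_0,0)$, choose $H$ with $D_A(H)>0$ and set $h(x)=q_0+H(x-x_0)$.

The germ $(h,Zh)$ fixes $x_0$ and has positive Jacobian. By the disc theorem, it extends to a diffeomorphism supported in an arbitrarily small ball. Conjugating by these maps makes $Z$ second order near every equilibrium.

Apply Theorem 6 with $F$ the set of equilibria and $\mathcal C=\pi(F)$. All the maps used preserve orientation, and their composition moves configurations arbitrarily little on $K$. ∎

Thus, under their respective hypotheses, Theorem 7 gives P1.1–P1.2 and Theorem 6 gives all of Problem 1. Neither assumes hyperbolicity or structural stability.

## VII. Attitude Paths on $\mathsf{SO}(3)$

We now return to the rigid body (1). Let $\mathcal C$ be an embedded closed path. Let $X_0$ be the closed loop of [1], with its transverse proportional–derivative law and any smooth tangential law. Write $\mathcal S_\delta$ for the transverse-energy sublevel sets of [1], whose closures decrease to $\mathsf T\mathcal C$ as $\delta\to0$.

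**Corollary 8 (Global extension of the tubular controller).** *Let $Z$ be a vector field on $\mathsf{TSO}(3)$ that equals $X_0$ on some $\mathcal S_\delta$. Suppose it is dissipative for some metric and second order outside a compact set. Suppose also that it has finitely many equilibria off $\mathsf T\mathcal C$, all assignable.*

*Then some globally defined smooth torque feedback equals the tubular controller on a smaller $\mathcal S_{\delta'}$ and has closed loop conjugate to $Z$.*

*Proof.* By a small isotopy supported away from $\mathsf T\mathcal C$, move the base points of those equilibria off $\mathcal C$. Normalize them as in Theorem 7. Apply Theorem 6 with $F$ the union of $\mathsf T\mathcal C$ and the equilibria. The total conjugacy has compact support disjoint from $\mathsf T\mathcal C$, so it is the identity on some $\mathcal S_{\delta'}$. ∎

The path can also be chosen after the dynamics.

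**Theorem 9 (Prescribed attitude paths).** *Let $Z$ be a complete dissipative vector field on $\mathsf{TSO}(3)$ with finitely many equilibria, all assignable. Let $\Gamma_1,\dots,\Gamma_m$ be distinct periodic orbits with least periods $T_i>0$. Let $\gamma_i:\mathbb R/T_i\mathbb Z\to\mathsf{SO}(3)$ be embeddings with disjoint images, with $\gamma_i$ freely homotopic to $\pi\circ\Gamma_i$.*

*Then a diffeomorphism $\Psi$ conjugates $Z$ to a closed loop of (1) and satisfies*
$$
\Psi(\Gamma_i(t))=(\gamma_i(t),\dot\gamma_i(t))\quad\text{for all }i,t .
$$

*Proof.* Normalize $Z$ as in Theorem 7, with the base points of the equilibria off the paths. In a six-manifold, homotopic embeddings of a finite union of circles are isotopic, and the isotopy can avoid a finite set. We may therefore assume $\Gamma_i=(\gamma_i,\dot\gamma_i)$. It remains to make $Z$ second order near each orbit without moving that orbit.

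Drop the index and choose tubular coordinates $q\in(\mathbb R/T\mathbb Z)\times\mathbb R^2$ with $\gamma(t)=(t,0,0)$. Then $\dot\Gamma$ is the first basis vector $\mathbf e$ of $\mathbb R^6$, and $A(t)=DZ(\Gamma(t))$ annihilates $\mathbf e$. We seek a loop $H(t)$ of $3\times6$ matrices with $H\mathbf e=e_1$ such that
$$
M(t)=\begin{bmatrix}H\\ \dot H+HA\end{bmatrix}\quad\text{is invertible}. \tag{9}
$$
Any such matrix fixes $\mathbf e$.

We use Gromov's theorem on ample relations [11], [12]. Consider an open condition on $(t,H,\dot H)$ such that, for fixed $(t,H)$, each component of the set of allowed derivatives has the whole derivative space as its convex hull. The theorem states that every formal solution, in which $\dot H$ is an independent variable, is homotopic through formal solutions to a true one.

For (9), the allowed set is empty unless $H$ has rank three. In that case the condition says that $\dot H+HA$ is invertible on $\ker H$. Since $\mathbf e\notin\ker H$, the allowed set is affinely isomorphic to $\mathrm{GL}(3)$ times a vector space. Each component of $\mathrm{GL}(3)$ has all matrices as its convex hull, so the theorem applies.

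The constant matrix $M=I$ is a formal solution. We obtain a solution of (9) that is homotopic to $I$ through loops of invertible matrices fixing $\mathbf e$. By isotopy extension, some diffeomorphism supported near $\Gamma$ fixes it pointwise and has derivative $M(t)$ along it.

After conjugation, the linearization along $\Gamma$ is $(\dot M+MA)M^{-1}$, whose upper block row is $[0\ \ I]$. Thus $r$ and $dr$ vanish on $\Gamma$. For a standard cutoff $\chi$ of small width, equal to $1$ near $\Gamma$, the map $(q,v+\chi r)$ is $C^1$-close to the identity. It fixes $\Gamma$ and makes $Z$ second order nearby.

Finally, apply Theorem 6 with $F$ the union of the orbits and the equilibria. ∎

*Remark 2 (The fiber path).* The fiber of $\mathsf{SO}(3)\to\mathbb S^2$ treated in [1] is noncontractible. Take any closed loop that satisfies the hypotheses of Theorem 9 and has a periodic orbit running once along this fiber. It can be reproduced, up to global conjugacy, around any noncontractible embedded path traversed with the same period. The curvature, knot type, and normal holonomy of the path play no role.

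*Remark 3 (Memoryless implementation).* A guidance law with three internal states,
$$
\dot R=R[\Omega_d(R,\xi)]_\times,\qquad \dot\xi=\Xi(R,\xi),
$$
is a vector field on $\mathsf{SO}(3)\times\mathbb R^3\cong\mathsf{TSO}(3)$. Suppose it is complete and dissipative, with finitely many equilibria, all assignable. Apply Theorem 7 with $K$ a large forward-invariant set $\{|\xi|\le R_0\}$. For each initial state $x\in K$, the attitude produced by the static feedback from $\Psi(x)$ stays within $\varepsilon$ of the guided attitude for all $t\ge0$. In effect, the angular velocity stores the internal state.

## VIII. Conclusions

On a closed connected manifold of dimension at least three, the constraint $\dot q=v$ restricts a complete dissipative flow with finitely many equilibria only through its linearizations. When those are assignable, static feedback reproduces the entire flow up to smooth conjugacy. On $\mathsf{SO}(3)$, finitely many of its periodic orbits can be placed along any disjoint embedded paths in their homotopy classes.

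These are existence results. The construction uses rapid oscillations and gives no useful bounds on the torque or its derivatives. The assumption $n\ge3$ enters in the choice of arcs in Proposition 3 and in the inequality $2n-2>n$ in Lemma 4. The case $n=2$ is not settled here.
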